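\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\K}{\mathcal K}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Z}{\mathbb Z}
\numberwithin{equation}{section}

\begin{document}

\title{Quadratic convergence and uniform iteration bounds for the nonlinear conic problem with arbitrary generalized simplicial cones}
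\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We propose a Newton method for the conic projection equations of a nonlinear program over a closed cone $M\K$, where $\K$ is a symmetric cone and $M$ is any linear mapping. The projection onto such a cone need not be strongly semi-smooth. Nevertheless, the method converges locally Q-quadratically under a local error bound alone, so solutions may be nonisolated, Jacobians may be singular, and strict complementarity may fail. Each iteration solves one linear least-squares problem, and a safeguard is called a number of times that is bounded independently of the accuracy. The result is also nonasymptotic: the residual is at most $\varepsilon$ after $(r+1)\log_2\log_2(1/\varepsilon)+N$ iterations, where $r$ depends only on the cone and equals the rank for a symmetric cone. Neither $N$ nor the radius of convergence depends on the small nonzero eigenvalues of the solution. For convex problems the method converges from every starting point.
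\end{abstract}

\section{Introduction}

We consider the nonlinear conic programming (NCP) problem
\begin{equation}\label{ncp}
\begin{array}{cl}
\min & f(x)\\
\text{s.t.} & g(x)\in M\K .
\end{array}
\end{equation}
Here $\X,\Y,\Z$ are Euclidean spaces, $\K\subset\Z$ is a symmetric cone, $M:\Z\to\Y$ is linear, and the \emph{generalized simplicial cone} $M\K$ is closed. The functions $f:\X\to\R$ and $g:\X\to\Y$ have locally Lipschitz second derivatives. Continuous second derivatives do not suffice for a quadratic rate of Newton's method, as $f(x)=x^2+|x|^{5/2}$ shows.

Armijo, Bello-Cruz and Haeser \cite{ABH} write the KKT conditions of \eqref{ncp} as a system $H(z)=0$ of \emph{conic projection equations}, in the spirit of Robinson \cite{Rob}, and apply a semi-smooth Newton method. Their convergence theorem \cite[Thm.~4.6]{ABH} states that, if the iterates converge to a solution and the Newton matrices and their inverses stay bounded, then the rate is quadratic. As in the classical theory \cite{QS}, the proof rests on strong semi-smoothness of the projection.

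This argument has three limitations. First, Chen, Ma and Sun \cite{CMS} showed that projections onto slices of the semidefinite cone can have an arbitrarily small order of semi-smoothness. Strong semi-smoothness also fails for some closed cones $M\K$, contrary to \cite[Thm.~2.11]{ABH}; see Proposition~\ref{prop:counter}. Second, invertibility is typically lost at nonisolated solutions. Third, the conclusion is only asymptotic. Already for the semidefinite cone, the constant of strong semi-smoothness grows like the reciprocal of the smallest modulus of a nonzero eigenvalue of the solution. The guaranteed region of fast convergence can thus be arbitrarily small for a well-conditioned problem.

The invertibility assumption has been weakened in several ways. For smooth equations a local error bound suffices \cite{YF}. There are results under an error bound for methods whose subproblems are themselves generalized equations \cite{Fis,LW}, and for nonsmooth equations under an additional hypothesis: a uniform approximation condition in \cite{FFH}, semi-smoothness that is uniform along the solution set in \cite{CD}, and smoothness on a manifold around the solution set in \cite{HTPW}. Degenerate polyhedral projection is treated in \cite{DFL}. Closest to our method are two works on nonlinear semidefinite programming. Feng, Ding and Li \cite{FDL} set small eigenvalues to zero and need only one suitable generalized Jacobian to be nonsingular. Bao, Ding, Feng and Li \cite{BDFL} take Gauss--Newton steps along manifolds of fixed inertia. They prove quadratic convergence, for a suitable threshold, under the second-order sufficient condition and the strict Robinson constraint qualification, which imply an error bound at an isolated solution.

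In this paper we remove the three limitations with one method (Algorithm~\ref{alg}). Assume only that $\dist(z,H^{-1}(0))\le\kappa_0\|H(z)\|$ near a solution. Then, for every $M$, the method converges locally Q-quadratically, and $\|H(z^k)\|\le\varepsilon$ as soon as
\begin{equation}\label{intro-bound}
k\ \ge\ (r+1)\log_2\log_2(1/\varepsilon)+N
\end{equation}
(Theorems~\ref{thm:main} and~\ref{thm:local}). The integer $r$ depends only on the cone. The number $N$ and the radius of convergence are explicit and do not depend on which solution is approached. For symmetric cones $r$ is the rank, and $N$ is polylogarithmic in $\kappa_0$ and in the Lipschitz constants. To our knowledge, a bound of this kind is new even for strongly convex quadratic problems over the semidefinite cone (Corollary~\ref{cor:proj}).

At most $N$ Newton steps are rejected and replaced by a safeguard step. In the general nonconvex case our safeguard is a finite search whose cost is exponential in the dimension. Close to an isolated solution it is never needed (Corollary~\ref{cor:isolated}). For convex problems it can be replaced by projection steps, and convergence is then global (Theorem~\ref{thm:convex}). So on convex problems the method does not stall at the strongly stationary points discussed in \cite[Rem.~4.9]{ABH}.

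Several ingredients are borrowed. Eigenvalue truncation and tangent steps come from \cite{FDL,BDFL}, thresholds based on the residual from \cite{FFK}, pseudoinverse Newton steps from \cite{BI,Zeng}, and the coupling of a fast step with a fallback method from \cite{TP,CD}. Stratifications with curvature bounds were applied to subgradient methods in \cite{LS,CS}. What we add is an approximation estimate for the projection that holds at all scales, and an acceptance test that lets us compare every Newton step with the unknown limit of the sequence.

Section~\ref{sec:prelim} contains the approximation estimates, and Section~\ref{sec:ncp} the equations to be solved. The method is analyzed in Section~\ref{sec:newton}. Two examples follow in Section~\ref{sec:examples}.

\section{Preliminaries}\label{sec:prelim}

We write $B(z,R)$ for a closed ball, $\Pi_\C$ for the projection onto a closed convex cone $\C$, $\C^*$ for the dual cone, and $\partial_C$ for the Clarke Jacobian. A Lipschitz map $\Phi$ is strongly semi-smooth at $z$ if $\Phi(z+h)-\Phi(z)-Vh=O(\|h\|^2)$ as $h\to0$, uniformly in $V\in\partial_C\Phi(z+h)$.

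For a linear map $J$ and $\nu>0$, let $J_\nu^\dagger$ be the pseudoinverse of the map obtained from $J$ by setting to zero all singular values that are at most $\nu$. By the singular value decomposition, $J_\nu^\dagger J$ and $U:=\Id-JJ_\nu^\dagger$ are orthogonal projectors, and
\begin{equation}\label{tsvd}
\|J_\nu^\dagger\|\le1/\nu,\qquad \|UJ\|\le\nu,\qquad UJJ_\nu^\dagger=0 .
\end{equation}

The cone $\K$ is the set of squares of a Euclidean Jordan algebra $(\Z,\circ)$. We use the inner product $\langle a,b\rangle=\tr(a\circ b)$; this choice does not affect the set $M\K$.

\begin{lemma}[Spectral and Peirce decompositions; see \cite{FK,Baes}]\label{lem:jordan}
Let $\K$ have rank $r$. Every $w\in\Z$ can be written as $w=\sum_{i=1}^r w_ic_i$, with a Jordan frame $(c_i)$ and eigenvalues $w_1\ge\dots\ge w_r$, and the following hold.
\begin{enumerate}
\item $\|w\|^2=\sum w_i^2$, and each $w_i$ is a $1$-Lipschitz function of $w$. With $|w|:=\sum|w_i|c_i$, we have $|w|^2=w^2$ and $\Pi_\K(w)=(w+|w|)/2$.
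\item There is an orthogonal decomposition $\Z=\bigoplus_{i\le j}\Z_{ij}$, with $\Z_{ii}=\R c_i$, such that multiplication by $\sum t_ic_i$ acts on $\Z_{ij}$ as the scalar $(t_i+t_j)/2$.
\item For $\beta\subset\{1,\dots,r\}$, the orthogonal projector $Q$ onto $\bigoplus_{i,j\in\beta}\Z_{ij}$ maps $\K$ into $\K$, and $\tr(Qp)=\langle\sum_{i\in\beta}c_i,p\rangle$ for all $p\in\Z$.
\end{enumerate}
\end{lemma}

In particular, $\|a\circ b\|\le\|a\|\|b\|$, the map $w\mapsto|w|=2\Pi_\K(w)-w$ is nonexpansive, and $\|p\|\le\tr p$ for $p\in\K$. We also need the following consequence of the $\Lambda_2$-regular stratification theorem, which goes back to Kurdyka and Paw\l ucki \cite{KP}.

\begin{theorem}[Regular stratification; {\cite[Thm.~2.6]{KPV}}]\label{thm:strat}
Let $\Phi:\R^n\to\R^n$ be semi-algebraic and Lipschitz. There are $C\ge1$ and a finite partition of $\R^n$ into connected $C^2$ manifolds, called strata, such that for each stratum $\M$:
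\begin{enumerate}
\item The frontier $\overline\M\setminus\M$ is a union of strata of smaller dimension.
\item If $d=\dim\M>0$, then in suitable orthonormal coordinates $\M=\psi(D)$, where $D\subset\R^d$ is open and $\psi(u)=(u,\varphi(u))$, with $\psi(u)=u$ if $d=n$. Both maps $\Psi=\psi$ and $\Psi=\Phi\circ\psi$ are $C^2$ and satisfy
\[
\|\Psi'(u)\|\le C,\qquad \|\Psi''(u)\|\le C/\min\{1,\dist(u,\partial D)\}\qquad(u\in D).
\]
\end{enumerate}
\end{theorem}

\subsection{Generalized simplicial cones}

\subsubsection{On the semi-smoothness of the projection}

The following is a small instance of the phenomenon found in \cite{CMS}.

\begin{proposition}[Failure of strong semi-smoothness]\label{prop:counter}
There is a linear map $M:\sym^3\to\R^5$ such that $M\sym^3_+$ is closed and the projection onto it is not strongly semi-smooth.
\end{proposition}

\begin{proof}
Identify $\R^5$ with the polynomials in $s$ of degree at most four, and put $MZ=(1,s,s^2)Z(1,s,s^2)^T$. Then $M\sym^3_+$ is the closed cone of nonnegative polynomials. Let $\Pi$ be the projection onto it. For $t\in[0,1]$, let $q_t=s^4-4ts$ and $\phi(t)=q_t-\Pi(q_t)$. The minimum of $q_t$ is $-3t^{4/3}$ and is attained at $t^{1/3}$. Evaluation at this point is a functional of norm at most $\sqrt5$, and $q_t+3t^{4/3}$ is nonnegative. Hence
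\begin{equation}\label{fourthirds}
3t^{4/3}/\sqrt5\le\|\phi(t)\|\le3t^{4/3}.
\end{equation}
By the mean value theorem \cite[Prop.~2.6.5]{Cla}, for almost every $t$ the derivative of $t\mapsto\Pi(q_t)$ equals $V\dot q_t$ for some $V\in\partial_C\Pi(q_t)$. Strong semi-smoothness at $q_0$ would thus give $\phi(t)-t\phi'(t)=O(t^2)$ almost everywhere. Then $\phi(t)/t$ would be Lipschitz for small $t>0$, so $\phi(t)=tv+O(t^2)$ for some vector $v$. This contradicts \eqref{fourthirds}.
\end{proof}

\subsubsection{Linear models of the projection}

In place of a generalized Jacobian, we use a linearization on an affine subspace chosen according to a scale $\tau$.

\begin{definition}[Model of a projection]\label{def:model}
Let $\Pi=\Pi_\C$, where $\C$ is a closed convex cone in a Euclidean space $\E$. An \emph{$(r,\gamma)$-model} of $\Pi$ assigns to each $z\in\E$ and $\tau>0$ a point $\tilde z$, a subspace $T$ with $z-\tilde z\perp T$, and a linear map $V:T\to\E$, with the following property. For every $z^*\in\E$ there is a set $\Sigma(z^*)$, consisting of $1$ and at most $r$ other positive numbers, such that, with
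\[
\omega(\tau):=\max_{\sigma\in\Sigma(z^*)}\min\{\sigma,\tau^2/\sigma\},
\]
the conditions $\|z-z^*\|\le\tau\le1$ imply
\begin{align}
\dist(z^*,\tilde z+T)&\le\gamma\,\omega(\tau),\label{M1}\\
\|\Pi(\tilde z+h)-\Pi(\tilde z)-Vh\|&\le\gamma\,\omega(\tau)\qquad\text{for all }h\in T\text{ with }\|h\|\le2\tau.\label{M2}
\end{align}
\end{definition}

The error $\omega(\tau)$ is small relative to $\tau$ unless $\tau$ is comparable to one of at most $r+1$ exceptional scales. These scales depend on $z^*$, but $r$ and $\gamma$ do not. Note that $\tau^2\le\omega(\tau)\le\tau^2/\min\Sigma(z^*)$ for $\tau\le1$. A model for $\C$ gives a model for $\E_0\times\C$ with the same constants, for any Euclidean space $\E_0$: leave the component of $z$ in $\E_0$ unchanged and use $\E_0\times T$ and $\Id\times V$.

\begin{theorem}[Models for generalized simplicial cones]\label{thm:model-general}
The projection onto any closed convex semi-algebraic cone has an $(r,\gamma)$-model for some $r$ and $\gamma$. In particular, this holds for $M\K$ and $(M\K)^*$.
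\end{theorem}

\begin{proof}
By the Tarski--Seidenberg theorem, $M\K$ and its dual are semi-algebraic, and so is the projection $\Pi$ onto any closed convex semi-algebraic cone. Apply Theorem~\ref{thm:strat} to $\Pi$. Let $r$ be the number of strata and $\gamma=112C^2$.

Given $(z,\tau)$, choose a stratum $\M$ of least dimension among those with $\dist(z,\M)\le2\tau$. Its frontier is at distance greater than $2\tau$ from $z$, so $\M$ contains a point $\tilde z$ nearest to $z$. Let $T$ be the tangent space of $\M$ at $\tilde z$, and let $V$ be the differential of $\Pi|_\M$ there. Then $z-\tilde z\perp T$ and $\|V\|\le1$.

Let $\Sigma(z^*)$ consist of $1$ and the nonzero distances from $z^*$ to the strata. Suppose that $\|z-z^*\|\le\tau\le1$, and write $\omega=\omega(\tau)$. Put $b=\dist(z^*,\M)$, and let $a$ be the minimum of $1$ and the distances from $z^*$ to the strata of dimension less than $\dim\M$. We have $b\le\|z^*-\tilde z\|\le3\tau$ and $a\ge\tau$. Therefore
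\[
b\le9\omega\qquad\text{and}\qquad\tau^2/a\le\omega .
\]
This settles the case $\dim\M=0$. For $\dim\M>0$ there are two cases.

\medskip\noindent\textbf{Case 1:} $a\le28C\tau$. The left-hand sides of \eqref{M1} and \eqref{M2} are at most $4\tau$, and $4\tau\le112C\tau^2/a\le\gamma\omega$.

\medskip\noindent\textbf{Case 2:} $a>28C\tau$. Write $\tilde z=\psi(u)$. If $\partial D\neq\emptyset$, follow the segment from $u$ to a nearest point $u'\in\partial D$. Along it, $\psi$ is $C$-Lipschitz and tends to a point whose first $d$ coordinates are $u'$. That point lies in the frontier of $\M$. Hence $C\dist(u,\partial D)\ge a-3\tau\ge a/2$. The second derivatives of $\psi$ and $\Pi\circ\psi$ are thus bounded by $4C^2/a$ on $B(u,a/(4C))\subset D$. Since $7\tau<a/(4C)$, both maps satisfy
\begin{equation}\label{taylor}
\|\Psi(u+v)-\Psi(u)-\Psi'(u)v\|\le2C^2\|v\|^2/a\qquad(\|v\|\le7\tau).
\end{equation}
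Any $y=\psi(u+v)\in\M$ with $\|y-z^*\|\le4\tau$ has $\|v\|\le\|y-\tilde z\|\le7\tau$, and so $\dist(y,\tilde z+T)\le98C^2\omega$. Letting $\|y-z^*\|$ tend to $b$ gives \eqref{M1}.

For \eqref{M2}, write $h=\psi'(u)v$. Then $\|v\|\le\|h\|\le2\tau$ and $Vh=(\Pi\circ\psi)'(u)v$. By nonexpansiveness and \eqref{taylor}, the left-hand side of \eqref{M2} is at most
\[
\|\tilde z+h-\psi(u+v)\|+\|\Pi(\psi(u+v))-\Pi(\tilde z)-Vh\|\le16C^2\omega .\qedhere
\]
\end{proof}

For a symmetric cone, one spectral decomposition provides a model. Given $w=\sum w_ic_i$ and $\tau>0$, let $\beta=\{i:|w_i|\le2\tau\}$, and let $Q$ be as in Lemma~\ref{lem:jordan}. Put $\tilde w_i=0$ for $i\in\beta$ and $\tilde w_i=w_i$ otherwise, and define
\begin{equation}\label{spectral}
\tilde w=\sum_i\tilde w_ic_i,\qquad T=\Ker(Q),\qquad
Vh=\sum_{i\le j,\ \{i,j\}\not\subset\beta}\frac{\tilde w_i^++\tilde w_j^+}{|\tilde w_i|+|\tilde w_j|}\,h_{ij},
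\end{equation}
where $t^+=\max\{t,0\}$ and $h_{ij}$ is the component of $h$ in $\Z_{ij}$.

\begin{theorem}[An explicit model for symmetric cones]\label{thm:model-sym}
If $\K$ has rank $r$, then \eqref{spectral} is an $(r,80r)$-model of $\Pi_\K$. The set $\Sigma(w^*)$ consists of $1$ and the moduli of the nonzero eigenvalues of $w^*$.
\end{theorem}

\begin{proof}
We have $\tilde w\in T$ and $w-\tilde w=Qw\perp T$. Let $c=\sum_{i\in\beta}c_i$, so that $c\circ\tilde w=0$. Let $y\in\Z$, and let $y_b$ be a partial sum of its spectral decomposition in which all eigenvalues have modulus at least $t>0$. Applying Lemma~\ref{lem:jordan}(3) to the positive and negative parts of $y_b$, and using $y^2-t|y_b|\in\K$, we get
\begin{equation}\label{big}
\max\{\|Qy_b\|,\|Q|y_b|\|\}\le\langle c,|y_b|\rangle\le\frac{\langle c,y^2\rangle}{t}=\frac{\langle c,(y-\tilde w)^2\rangle}{t}\le\frac{\|y-\tilde w\|^2}{t}.
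\end{equation}
Now let $\|w-w^*\|\le\tau\le1$ and $\omega=\omega(\tau)$.

\medskip\noindent\textbf{(i) Proof of \eqref{M1}.} An eigenvalue of $w^*$ of modulus at most $\tau$ has modulus at most $\omega$. Every other eigenvalue has modulus at least $\tau^2/\omega$. Also, $\|w^*-\tilde w\|\le\tau+2\sqrt r\,\tau\le3\sqrt r\,\tau$. Splitting $w^*$ into these two parts and using \eqref{big},
\[
\dist(w^*,\tilde w+T)=\|Qw^*\|\le\sqrt r\,\omega+9r\omega\le10r\omega .
\]

\noindent\textbf{(ii) Proof of \eqref{M2}.} We may assume $T\ne\{0\}$. Let $a=\min_{i\notin\beta}|w_i|>2\tau$. By Lemma~\ref{lem:jordan}(1), $w^*$ has an eigenvalue with modulus in $(\tau,3a/2]$, so $\tau^2/a\le3\omega/2$. For $h\in T$ put
\[
y=\tilde w+h,\qquad m=|y|-|\tilde w|,\qquad \delta=\Pi_\K(y)-\Pi_\K(\tilde w)=(h+m)/2 .
\]
Then $\|m\|\le\|h\|$ and $\|\delta\|\le\|h\|$. In Peirce components, the identity $|y|^2=y^2$ reads
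\[
(|\tilde w_i|+|\tilde w_j|)\,m_{ij}=(\tilde w_i+\tilde w_j)\,h_{ij}+(h^2-m^2)_{ij}.
\]
If $\{i,j\}\not\subset\beta$, the coefficient on the left is at least $a$. Dividing by it gives
\begin{equation}\label{offblock}
\|(\Id-Q)\delta-Vh\|\le\|h^2-m^2\|/(2a)\le\|h\|^2/a .
\end{equation}

We claim that $\|Q\delta\|\le12\|h\|^2/a$. This is clear if $\|h\|>a/8$, so assume $\|h\|\le a/8$. Split $y=y_s+y_b$, where $y_s$ collects the eigenvalues of modulus at most $a/8$. By Lemma~\ref{lem:jordan}(2),
\[
\tfrac a2\|(\Id-Q)y_s\|\le\||\tilde w|\circ y_s\|=\||y|\circ y_s-m\circ y_s\|\le\tfrac a4\|y_s\|.
\]
Thus $\|y_s\|\le2\|Qy_s\|$. Since $Qy=0$, we have $\|Qy_s\|=\|Qy_b\|$, and \eqref{big} with $t=a/8$ gives $\|y_s\|\le16\|h\|^2/a$. Moreover $Q\delta=\frac12Q|y|$, so
\[
\|Q\delta\|\le\tfrac12\bigl(\|y_s\|+\|Q|y_b|\|\bigr)\le12\|h\|^2/a,
\]
as claimed. With \eqref{offblock}, we conclude that $\|\delta-Vh\|\le13\|h\|^2/a\le78\omega$ when $\|h\|\le2\tau$.
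\end{proof}

\section{Nonlinear Conic Programming Problem}\label{sec:ncp}

A pair $(x,y)$ is a KKT point of \eqref{ncp} if $\nabla f(x)=Dg(x)^*y$, $g(x)\in M\K$, $y\in(M\K)^*$ and $\langle y,g(x)\rangle=0$. By \cite[Thm.~3.1]{ABH}, the relations $\lambda=y-g(x)$ and $y=\Pi_{(M\K)^*}(\lambda)$ identify these points with the solutions of the conic projection equations
\begin{equation}\label{H0}
H_0(x,\lambda):=\begin{pmatrix}\nabla f(x)-Dg(x)^*\Pi_{(M\K)^*}(\lambda)\\ g(x)-\Pi_{(M\K)^*}(\lambda)+\lambda\end{pmatrix}=0 .
\end{equation}
Theorem~\ref{thm:model-general} provides a model for \eqref{H0} for every $M$. To use the explicit model \eqref{spectral} instead, one can solve the lifted equations
\begin{equation}\label{H1}
H_1(x,y,w):=\begin{pmatrix}\nabla f(x)-Dg(x)^*y\\ g(x)-M\Pi_\K(w)\\ M^*y-\Pi_\K(w)+w\end{pmatrix}=0 .
\end{equation}
Both systems are normal equations, that is, they have the form
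\begin{equation}\label{H}
H(z):=F(\Pi(z))+z-\Pi(z)=0,\qquad \Pi=\Pi_\C,\quad z\in\E,
\end{equation}
where $F:\E\to\E$ has a locally Lipschitz derivative. For \eqref{H0}, take $\C=\X\times(M\K)^*$ and $F(x,y)=(\nabla f(x)-Dg(x)^*y,\,g(x))$. For \eqref{H1}, take $\C=\X\times\Y\times\K$ and $F(x,y,u)=(\nabla f(x)-Dg(x)^*y,\,g(x)-Mu,\,M^*y)$.

We work with \eqref{H} from now on and write $S=H^{-1}(0)$. The \emph{error bound} holds at $\bar z\in S$ if, for some $\kappa_0\ge1$ and $R\in(0,1]$,
\begin{equation}\label{EB}
\dist(z,S)\le\kappa_0\|H(z)\|\qquad\text{for all }z\in B(\bar z,R).
\end{equation}
We call $L\ge1$ \emph{admissible} on a ball $B(z,t)$ if, on $B(\Pi(z),t)$, we have $1+\|F'\|\le L$ and $F'$ is $L$-Lipschitz. Since $\Pi$ and $\Id-\Pi$ are nonexpansive, $H$ is then $L$-Lipschitz on $B(z,t)$.

\begin{proposition}[Relation between the two systems]\label{prop:lift}
A pair $(x,y)$ is a KKT point if and only if $H_1(x,y,w)=0$ for some $w$. If $M$ is injective and $H_0$ satisfies the error bound at a solution, then $H_1$ satisfies it at the corresponding solution.
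\end{proposition}

\begin{proof}
If $H_1(x,y,w)=0$, then $g(x)=M\Pi_\K(w)$ and $M^*y=\Pi_\K(-w)\in\K$. So $y\in(M\K)^*$ and $\langle y,g(x)\rangle=0$. Conversely, if $(x,y)$ is a KKT point and $g(x)=Mu$ with $u\in\K$, then $w=u-M^*y$ has $\Pi_\K(w)=u$ by Moreau's decomposition, and $H_1(x,y,w)=0$.

Let $M$ be injective, and take $(x,y,w)$ near the solution in question. Put $\rho=\|H_1(x,y,w)\|$, $u=\Pi_\K(w)$ and $s=u-w\in\K$. As $M^*$ is onto, there is $y'=y+O(\rho)$ with $M^*y'=s$. Then $y'\in(M\K)^*$ is orthogonal to $Mu$. Hence $\lambda:=y'-Mu$ satisfies $\Pi_{(M\K)^*}(\lambda)=y'$ and $H_0(x,\lambda)=O(\rho)$. The error bound gives a zero $(\hat x,\hat\lambda)$ of $H_0$ within $O(\rho)$ of $(x,\lambda)$. Write $\hat y=\Pi_{(M\K)^*}(\hat\lambda)$ and $\hat y-\hat\lambda=M\hat u$ with $\hat u\in\K$. Then $\hat y-y'=O(\rho)$ and $M(\hat u-u)=O(\rho)$, so $\hat u-u=O(\rho)$. The zero $(\hat x,\hat y,\hat u-M^*\hat y)$ of $H_1$ is therefore within $O(\rho)$ of $(x,y,w)$.
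\end{proof}

\section{A Safeguarded Newton Method for Nonlinear Conic Programming}\label{sec:newton}

Fix an $(r,\gamma)$-model of $\Pi$. Given $z\in\E$ and $\tau,\nu>0$, let $(\tilde z,T,V)$ be the model at $(z,\tau)$, and define the Newton point $\mathcal N(z,\tau,\nu)$ by
\begin{equation}\label{newton}
J:=\bigl(F'(\Pi(\tilde z))-\Id\bigr)V+\Id\,:\,T\to\E,\qquad \mathcal N(z,\tau,\nu):=\tilde z-J_\nu^\dagger H(\tilde z).
\end{equation}
A \emph{safeguard} is a procedure that, given $z$, looks for a point whose residual is at most $\|H(z)\|/8$. Two safeguards are described in Sections~\ref{sec:safeguard} and~\ref{sec:convex}. The method needs no knowledge of $\kappa_0$, $L$ or $\Sigma$, and one may always take $\nu_0=1$.

\begin{algorithm}[ht]
\caption{Safeguarded Newton method for NCP}\label{alg}
\begin{algorithmic}
\Require $z^0\in\E$, $\nu_0\in(0,1]$
\For{$k=0,1,2,\dots$}
\State $\rho_k\gets\|H(z^k)\|$ and $\tau_k\gets\rho_k/\nu_k$. Stop if $\rho_k=0$.
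\State $y^k\gets\mathcal N(z^k,\tau_k,\nu_k)$
\If{$\|H(y^k)\|+\nu_k\|y^k-z^k\|\le\rho_k/2$}
\State $z^{k+1}\gets y^k$ and $\nu_{k+1}\gets\nu_k$
\Else
\State Call the safeguard to obtain $z^{k+1}$ with $\|H(z^{k+1})\|\le\rho_k/8$
\State $\nu_{k+1}\gets\nu_k$ if $\nu_k\|z^{k+1}-z^k\|\le\rho_k/8$, and $\nu_{k+1}\gets\nu_k/2$ otherwise
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Every iteration of Algorithm~\ref{alg} satisfies
\begin{equation}\label{halving}
\rho_{k+1}\le\rho_k/2\qquad\text{and}\qquad\tau_{k+1}\le\tau_k/2,
\end{equation}
and every iteration with $\nu_{k+1}=\nu_k$ satisfies
\begin{equation}\label{telescope}
\nu_k\|z^{k+1}-z^k\|\le\rho_k/2-\rho_{k+1}.
\end{equation}

\subsection{Convergence of the method}

We first compare a Newton point with an arbitrary nearby solution. No regularity of $H$ is used.

\begin{lemma}[One Newton step]\label{lem:step}
Let $z^*\in S$, and let $L$ be admissible on $B(z^*,4)$. Suppose that $\|z-z^*\|\le\tau\le1$ and $0<\nu\le1$. Put $\eta=L(\gamma+2)\omega(\tau)$, where $\omega$ is associated with $z^*$. If $2\eta\le\nu\tau$, then $y=\mathcal N(z,\tau,\nu)$ satisfies
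\[
\|y-z\|\le\|z-z^*\|+3\eta/\nu,\qquad \|H(y)\|\le3\eta+\nu\min\{\|z-z^*\|,\|y-z^*\|\}.
\]
\end{lemma}

\begin{proof}
Let $P_T$ be the orthogonal projector onto $T$, and let $h^*=P_T(z^*-\tilde z)=P_T(z^*-z)$. Then $\|h^*\|\le\|z-z^*\|\le\tau$, and \eqref{M1} gives
\begin{equation}\label{hstar}
\|\tilde z+h^*-z^*\|\le\gamma\omega(\tau)\le\eta/L\le\tau/2 .
\end{equation}
In particular, $B(\tilde z,2\tau)\subset B(z^*,4)$. For $h\in T$ with $\|h\|\le2\tau$, put $p=\Pi(\tilde z)$ and $\delta=\Pi(\tilde z+h)-p$. Then
\[
H(\tilde z+h)-H(\tilde z)-Jh=\bigl[F(p+\delta)-F(p)-F'(p)\delta\bigr]+(F'(p)-\Id)(\delta-Vh).
\]
Using $\|\delta\|\le2\tau$, \eqref{M2} and $\tau^2\le\omega(\tau)$, we obtain
\begin{equation}\label{linearization}
\|H(\tilde z+h)-H(\tilde z)-Jh\|\le2L\tau^2+L\gamma\omega(\tau)\le\eta .
\end{equation}
By \eqref{hstar}, $\|H(\tilde z+h^*)\|\le\eta$. So $q:=H(\tilde z)+Jh^*$ has norm at most $2\eta$.

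Now take $h=y-\tilde z=J_\nu^\dagger Jh^*-J_\nu^\dagger q$. By \eqref{tsvd}, $\|h\|\le\tau+2\eta/\nu\le2\tau$. Since $\tilde z-z\perp T$ and $J_\nu^\dagger J$ is an orthogonal projector in $T$,
\[
\|y-z\|\le\|\tilde z-z+J_\nu^\dagger Jh^*\|+2\eta/\nu\le\|\tilde z-z+h^*\|+2\eta/\nu .
\]
With \eqref{hstar}, this gives the first estimate. Again by \eqref{tsvd},
\[
H(\tilde z)+Jh=UH(\tilde z)=Uq-UJh^*=Uq-UJ(h^*-h).
\]
As $h^*-h=P_T(z^*-y)$, this vector has norm at most $2\eta+\nu\min\{\|z-z^*\|,\|y-z^*\|\}$. The second estimate follows from \eqref{linearization}.
\end{proof}

The term $\nu\|y-z^*\|$ accounts for the singular values that were discarded. When $z^*$ is the limit of the iterates, \eqref{telescope} bounds this term by a fixed fraction of $\|H(y)\|$, so it can be absorbed. This leads to our main result.

\begin{theorem}[Quadratic convergence and a uniform iteration bound]\label{thm:main}
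Suppose that, for some $\kappa\ge1$, every call of the safeguard in Algorithm~\ref{alg} returns a point with
\begin{equation}\label{SG}
\|z^{k+1}-z^k\|\le\kappa\|H(z^k)\| .
\end{equation}
Then the algorithm stops at, or converges to, a point $z^*\in S$. Let $L$ be admissible on $B(z^*,4)$, and put
\begin{gather*}
\Gamma=\max\{16\kappa,1/\nu_0\},\qquad G=\log_2\bigl(96\,\Gamma L(\gamma+2)\bigr),\\
N=(r+1)(2G+4)+(\log_2\Gamma+4)\log_2\Gamma+\lceil\log_2\max\{1,\tau_0\}\rceil .
\end{gather*}
\begin{enumerate}
\item The safeguard is called at most $N$ times in the whole run.
\item For $\varepsilon\in(0,\frac12]$, every iterate with $k\ge(r+1)\log_2\log_2(1/\varepsilon)+N$ satisfies $\|H(z^k)\|\le\varepsilon$ and $\|z^k-z^*\|\le\Gamma\varepsilon$.
\item If the run is infinite, then $\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If the algorithm stops, we extend $z^k$ and $\nu_k$ as constant sequences, and we count as iterations only the indices with $\rho_k>0$.

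\medskip\noindent\textbf{(i) Convergence.} By \eqref{SG}, $\nu_k$ can be halved only when $\nu_k>1/(8\kappa)$. Hence $\nu_k\ge1/\Gamma$ for all $k$, and there are at most $\log_2\Gamma$ halvings. Every step has length at most $\Gamma\rho_k/2$. By \eqref{halving}, the iterates converge to some $z^*\in S$, and
\begin{equation}\label{ek}
e_k:=\|z^k-z^*\|\le\Gamma\rho_k .
\end{equation}

\noindent\textbf{(ii) Regular iterations.} Let $m=\lceil\log_2(4\Gamma)\rceil$. Call iteration $k$ \emph{regular} if $\tau_k\le1$ and no halving occurs at iterations $k,\dots,k+m$. The number of other iterations is at most
\[
N_0:=(\log_2\Gamma+4)\log_2\Gamma+\lceil\log_2\max\{1,\tau_0\}\rceil .
\]
Let $k$ be regular, and write $\nu=\nu_k$. Summing \eqref{telescope} over iterations $k+1,\dots,k+m$ and using \eqref{ek} at the index $k+m+1$, we get
\begin{equation}\label{absorb}
\nu e_{k+1}\le\tfrac12\rho_{k+1}+\Gamma2^{-m}\rho_{k+1}\le\tfrac34\rho_{k+1}.
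\end{equation}
Adding \eqref{telescope} for iteration $k$ gives $e_k\le\tau_k$. Put $\eta_k=L(\gamma+2)\omega(\tau_k)$, with $\omega$ associated with $z^*$. We claim that
\begin{equation}\label{recursion}
\rho_{k+1}\le12\eta_k,\qquad\text{and}\qquad\rho_k<96\eta_k\ \text{ if $y^k$ is rejected}.
\end{equation}
Both statements are immediate if $2\eta_k>\rho_k$. Otherwise Lemma~\ref{lem:step} applies. If $y^k$ is accepted, the lemma and \eqref{absorb} give $\rho_{k+1}\le3\eta_k+\frac34\rho_{k+1}$, as required. If $y^k$ is rejected, then $\rho_{k+1}\le\rho_k/8$ and, since there is no halving, $\nu\|z^{k+1}-z^k\|\le\rho_k/8$. By \eqref{absorb}, $\nu e_k\le7\rho_k/32$. The lemma now gives
\[
\tfrac12\rho_k<\|H(y^k)\|+\nu\|y^k-z^k\|\le6\eta_k+2\nu e_k\le6\eta_k+\tfrac7{16}\rho_k .
\]
Thus $\rho_k<96\eta_k$ and $\rho_{k+1}\le\rho_k/8<12\eta_k$. This proves \eqref{recursion}.

\medskip\noindent\textbf{(iii) Counting.} Put $t_k=-\log_2\tau_k$ and $\Lambda=\{-\log_2\sigma:\sigma\in\Sigma(z^*)\}$. The set $\Lambda$ contains $0$ and has at most $r+1$ elements, and $\omega(\tau_k)=\tau_k2^{-\dist(t_k,\Lambda)}$. We always have $t_{k+1}\ge t_k+1$. For regular $k$, \eqref{recursion} yields
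\begin{equation}\label{logrec}
t_{k+1}\ge t_k+\dist(t_k,\Lambda)-G,
\end{equation}
and it shows that $y^k$ can be rejected only if $\dist(t_k,\Lambda)<G$. The latter happens for at most $(r+1)(2G+1)$ indices, which proves the first assertion.

Let $\ell=\log_2(1/\varepsilon)\ge1$. A regular iteration with $\rho_k>\varepsilon$ has $0\le t_k<\ell$. Assign it to a point $s\in\Lambda$ nearest to $t_k$; then $s\ge0$, because $0\in\Lambda$. The iterations assigned to a fixed $s$ fall into three groups.
\begin{itemize}
\item If $t_k<s-G$, then $t_{k+1}\ge s-G$ by \eqref{logrec}. There is at most one such iteration.
\item At most $2G+2$ iterations have $s-G\le t_k<s+G+1$.
\item If $t_k\ge s+G+1$, then $t_k-s-G\in[1,\ell)$, and \eqref{logrec} gives $t_{k+1}-s-G\ge2(t_k-s-G)$. There are at most $1+\log_2\ell$ such iterations.
\end{itemize}
So at most $N_0+(r+1)(2G+4+\log_2\ell)$ indices have $\rho_k>\varepsilon$. Since $\rho_k$ decreases, this and \eqref{ek} prove the second assertion.

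\medskip\noindent\textbf{(iv) The rate.} In an infinite run, all large $k$ are regular and satisfy $\tau_k\le\Gamma\rho_k\le\Gamma Le_k$. By \eqref{ek} and \eqref{recursion},
\[
e_{k+1}\le12\,\Gamma\eta_k\le\frac{12\,\Gamma^3L^3(\gamma+2)}{\min\Sigma(z^*)}\,e_k^2 .\qedhere
\]
\end{proof}

\begin{remark}
The hypotheses of \cite[Thm.~4.6]{ABH}, imposed on our sequence, imply \eqref{SG}. They require that $z^k\to z^*\in S$ and that, for large $k$, some $J_k\in\partial_CH(z^k)$ have uniformly bounded inverses. (Their bound on the regularized matrices can hold at only finitely many singular iterations, since the regularization tends to zero.) Semi-algebraic Lipschitz maps are semi-smooth \cite{BDL}, so $H(z^k)=J_k(z^k-z^*)+o(e_k)$. Hence $e_k=O(\rho_k)$ and $\|z^{k+1}-z^k\|\le e_k+e_{k+1}=O(\rho_k)$.
\end{remark}

\subsection{Choice of the safeguard}\label{sec:safeguard}

The error bound says that a point satisfying \eqref{SG} exists, and the following \emph{grid safeguard} finds one. Let $n=\dim\E$ and $\rho=\|H(z)\|$. For $j=0,1,\dots$, consider the cubic lattice through $z$ with mesh $2^{-j}\rho/\sqrt n$, and evaluate $H$ at its points in $B(z,2^j\rho)$. Return the first point with residual at most $\rho/8$.

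\begin{theorem}[Local convergence under the error bound alone]\label{thm:local}
Suppose that \eqref{EB} holds at $\bar z\in S$, and let $L$ be admissible on $B(\bar z,5)$. Put $\kappa=2\kappa_0+8L$ and $\Gamma=\max\{16\kappa,1/\nu_0\}$. If
\[
\|z^0-\bar z\|\le R/(2\Gamma L),
\]
then Algorithm~\ref{alg} with the grid safeguard is well defined and stays in $B(\bar z,R)$. All conclusions of Theorem~\ref{thm:main} hold with these constants, and $\tau_0\le1$. Each call of the safeguard uses at most $2(3\kappa^2\sqrt n)^n$ evaluations of $H$.
\end{theorem}

\begin{proof}
We show by induction that $B(z^k,\Gamma\rho_k)\subset B(\bar z,R)$ and $\nu_k\ge1/\Gamma$. This holds for $k=0$ because $\rho_0\le R/(2\Gamma)$, which also gives $\tau_0\le1$.

Assume it for $k$, and suppose that the safeguard is called. There is $\hat z\in S$ with $\|\hat z-z^k\|\le\kappa_0\rho_k$. Let $j$ be the least integer with $2^j\ge\kappa_0+4L$, so that $2^j\le\kappa$. Some lattice point of level $j$ is within $2^{-j}\rho_k/2$ of $\hat z$. It belongs to $B(z^k,2^j\rho_k)$, and its residual is at most $L2^{-j}\rho_k/2\le\rho_k/8$. So the search ends by level $j$, and \eqref{SG} holds. Level $i$ has at most $(3\cdot4^i\sqrt n)^n$ points, which gives the evaluation count.

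For either kind of step, we obtain $\nu_{k+1}\ge1/\Gamma$ and $\|z^{k+1}-z^k\|\le\Gamma\rho_k/2$ as in part (i) of the previous proof. Hence $B(z^{k+1},\Gamma\rho_{k+1})\subset B(z^k,\Gamma\rho_k)$, which completes the induction. Theorem~\ref{thm:main} now applies, and $L$ is admissible on $B(z^*,4)$ because $\|z^*-\bar z\|\le1$.
\end{proof}

\subsection{Choice of the initial threshold}

Suppose that the solution $\bar z$ in \eqref{EB} is isolated. This covers the case where all elements of $\partial_CH(\bar z)$ are nonsingular, and the setting of \cite{BDFL}. A suitable $\nu_0$ then makes the safeguard unnecessary, at the price of a neighborhood that depends on $\Sigma(\bar z)$.

\begin{corollary}[Isolated solutions]\label{cor:isolated}
Let $\bar z\in S$, and suppose that $\|z-\bar z\|\le\kappa_0\|H(z)\|$ on $B(\bar z,R)$, where $R\le1$. Take $\nu_0=1/\log_2(2+1/\rho_0)$. If $z^0\neq\bar z$ is close enough to $\bar z$, then every Newton point is accepted, and the algorithm stops at $\bar z$ or converges to it Q-quadratically.
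\end{corollary}

\begin{proof}
Let $L$ be admissible on $B(\bar z,4)$, and let $\sigma=\min\Sigma(\bar z)$. As $z^0\to\bar z$, both $\nu_0$ and $\rho_0/\nu_0^2$ tend to zero. So we may assume that
\[
\nu_0\le1/(8\kappa_0),\qquad\|z^0-\bar z\|+\tau_0\le R,\qquad24L(\gamma+2)\rho_0\le\sigma\nu_0^2 .
\]
If the first $k$ Newton points were accepted, then $\nu_k=\nu_0$ and $\|z^k-z^0\|\le\tau_0$. Hence $\|z^k-\bar z\|\le\kappa_0\rho_k\le\tau_k/8$. Lemma~\ref{lem:step} applies with $z^*=\bar z$ and $\eta\le L(\gamma+2)\tau_k^2/\sigma\le\rho_k/24$. It gives
\[
\|H(y^k)\|+\nu_0\|y^k-z^k\|\le6\eta+\rho_k/4\le\rho_k/2,
\]
so $y^k$ is accepted. Now apply Theorem~\ref{thm:main}. The limit lies in $B(\bar z,R)$ and therefore equals $\bar z$.
\end{proof}

\subsection{Global convergence for convex problems}\label{sec:convex}

Suppose now that $F$ is monotone on $\C$. This holds for \eqref{H0} if $f-\langle y,g(\cdot)\rangle$ is convex for every $y\in(M\K)^*$, and for \eqref{H1} if $f$ is convex and $g$ is affine. In both cases $F$ is the operator of a convex--concave saddle function.

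The \emph{projection safeguard} runs Tseng's method \cite{Tse}, starting from $v=\Pi(z)$. An inner step takes the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which $p=\Pi(v-tF(v))$ satisfies $t\|F(p)-F(v)\|\le\frac12\|p-v\|$, and it sets
\[
\zeta=p+(v-p)/t-F(v),\qquad v^+=\Pi(v-tH(\zeta)).
\]
If $\|H(\zeta)\|\le\|H(z)\|/8$, the safeguard returns $\zeta$. Otherwise it continues from $v^+$.

\begin{theorem}[Convex problems]\label{thm:convex}
Let $F$ be monotone on $\C$, and let $S\neq\emptyset$. For any $z^0$ and $\nu_0$, Algorithm~\ref{alg} with the projection safeguard is well defined, and it stops at or converges to some $z^*\in S$. Moreover:
\begin{enumerate}
\item If the error bound holds at $z^*$, then the safeguard is called finitely often, and the convergence is finite or Q-quadratic.
\item If $\dist(z^k,S)\le\kappa_0\rho_k$ for all $k$, where $\kappa_0\ge1$, then Theorem~\ref{thm:main} applies with $\kappa=4L\kappa_0$, and each call takes at most $1+3072L^2\kappa_0^2$ inner steps. Here $L$ is admissible on a ball determined by the problem, $z^0$ and $\nu_0$.
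\end{enumerate}
\end{theorem}

\begin{proof}
Let $\hat z\in S$ and $\hat p=\Pi(\hat z)$. In an inner step, $\zeta-p$ is normal to $\C$ at $p$. Thus $\Pi(\zeta)=p$ and $tH(\zeta)=v-p+t(F(p)-F(v))$, so that
\begin{equation}\label{tseng1}
\tfrac12\|v-p\|\le t\|H(\zeta)\|\le\tfrac32\|v-p\| .
\end{equation}
Monotonicity of $F$ and of the normal cone gives $\langle H(\zeta),p-\hat p\rangle\ge0$. Therefore
\begin{align}
\|v^+-\hat p\|^2&\le\|v-\hat p\|^2-2t\langle H(\zeta),v-p\rangle+t^2\|H(\zeta)\|^2\notag\\
&=\|v-\hat p\|^2-\|v-p\|^2+t^2\|F(p)-F(v)\|^2\notag\\
&\le\|v-\hat p\|^2-\tfrac13t^2\|H(\zeta)\|^2 .\label{tseng2}
\end{align}
So the points $v$ of one call are bounded, and every trial point $p$ is within $\|F(v)\|$ of $v$. If $F$ is $L$-Lipschitz on a ball containing these points, with $L\ge1$, then $t\ge1/(4L)$. Summing \eqref{tseng2} over a call made at $z^k$ gives
\begin{equation}\label{tseng3}
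\sum\|H(\zeta)\|^2\le48L^2\dist(z^k,S)^2 ,
\end{equation}
so the call ends.

Write $p^k=\Pi(z^k)$. By \eqref{tseng1} and \eqref{tseng2}, a safeguard step satisfies
\begin{equation}\label{fejer}
\|p^{k+1}-\hat p\|\le\|p^k-\hat p\|+\rho_k/4 .
\end{equation}
An accepted Newton step has length at most $\tau_k/2$. In both cases $\|p^{k+1}-\hat p\|\le\|p^k-\hat p\|+\tau_k/2$, and $\sum\tau_k\le2\tau_0$. Hence $\|p^k-\hat p\|$ converges for every $\hat z\in S$, and it never exceeds $\|p^0-\hat p\|+\tau_0$. The identity
\begin{equation}\label{zfromp}
z^k=p^k-F(p^k)+H(z^k)
\end{equation}
shows that $(z^k)$ is bounded, so it has an accumulation point $z^*\in S$. Taking $\hat z=z^*$ gives $p^k\to\Pi(z^*)$, and then \eqref{zfromp} gives $z^k\to z^*$.

These bounds place the iterates, their nearest solutions and all inner points in a ball determined by the problem, $z^0$ and $\nu_0$. So one constant $L$ serves for all calls. Suppose that the safeguard is called at an index with $\dist(z^k,S)\le\kappa_0\rho_k$, and let $\hat z$ be a solution nearest to $z^k$. By \eqref{fejer} and \eqref{zfromp},
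\[
\|z^{k+1}-z^k\|\le L\|p^{k+1}-p^k\|+\tfrac98\rho_k\le L(2\kappa_0+\tfrac14)\rho_k+\tfrac98\rho_k\le4L\kappa_0\rho_k .
\]
Every inner step but the last contributes more than $\rho_k^2/64$ to \eqref{tseng3}. This proves the second assertion. Under the hypothesis of the first, the same step bound holds for all large $k$. Then \eqref{SG} holds for some $\kappa$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Projection onto a generalized simplicial cone}

As in \cite{ABH}, the projection of $b\in\Y$ onto $M\K$ is $M\Pi_\K(z)$, where $z$ solves \eqref{H} with $\C=\K$ and $F(u)=M^*(Mu-b)$. Here our bound holds simultaneously for all inputs $b$.

\begin{corollary}[Uniform complexity of the projection]\label{cor:proj}
Let $\K$ have rank $r$, and let $M$ be injective with singular values in $[1/\chi,1]$. Run Algorithm~\ref{alg} from $z^0=0$ and $\nu_0=1$, with the model \eqref{spectral} and the projection safeguard. For all $\|b\|\le1$ and $\varepsilon\in(0,\frac12]$, it reaches $\|M\Pi_\K(z^k)-\Pi_{M\K}(b)\|\le\varepsilon$ within
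\[
(r+1)\log_2\log_2(\chi/\varepsilon)+N,\qquad N=O\bigl(r\log(2r\chi)+\log^2(2\chi)\bigr),
\]
iterations. The safeguard uses $O(\chi^4N)$ projections onto $\K$ in total. The implied constants are absolute.
\end{corollary}

\begin{proof}
The constant $L=2$ is admissible on every ball, and $\tau_0\le1$. Let $\hat z$ be the solution, $p=\Pi_\K(z)$ and $\hat p=\Pi_\K(\hat z)$. Monotonicity of the normal cone gives $\|M(p-\hat p)\|^2\le\langle H(z),p-\hat p\rangle$. Hence $\|M(p-\hat p)\|\le\chi\|H(z)\|$ and $\|p-\hat p\|\le\chi^2\|H(z)\|$. Since $z-\hat z=(\Id-M^*M)(p-\hat p)+H(z)$, the error bound holds on the whole space with $\kappa_0=1+\chi^2$. Apply Theorems~\ref{thm:model-sym}, \ref{thm:main} and~\ref{thm:convex} with residual tolerance $\varepsilon/\chi$.
\end{proof}

\subsection{A degenerate semidefinite problem}

Consider the minimization of $\frac12(X_{11}-X_{22})^2$ over $X\in\sym^n_+$, where $n\ge2$. With $D=\operatorname{diag}(1,-1,0,\dots,0)$ and $\C=\sym^n_+$, equation \eqref{H} becomes
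\[
H(Z)=\langle D,\Pi(Z)\rangle D-\Pi(-Z)=0 .
\]
Since $\|\Pi(-Z)\|\le\tr\Pi(-Z)=|\tr H(Z)|$, both $\Pi(-Z)$ and $\langle D,\Pi(Z)\rangle$ are $O(\|H(Z)\|)$. Thus $S=\{Z\in\sym^n_+:Z_{11}=Z_{22}\}$. Adding $|\langle D,\Pi(Z)\rangle|$ to the smaller of the first two diagonal entries of $\Pi(Z)$ produces a solution, so the error bound holds globally and Theorem~\ref{thm:convex} applies.

The solution $Z=0$ is neither isolated nor strictly complementary, and nearby solutions have arbitrarily small nonzero eigenvalues. The uniform semi-smoothness condition of \cite{CD} also fails there. Indeed, for $Z=-tI$ and $Y=tI\in S$ with $t>0$, we have $H(Z)+H'(Z)(Y-Z)=tI$, which is not $o(\|Y-Z\|)$.

\section{Concluding Remarks}

A local error bound is enough for a Newton method to solve the conic projection equations at a Q-quadratic rate, for every closed generalized simplicial cone, whether or not its projection is strongly semi-smooth. The asymptotic quadratic constant depends on the limit, but the radius of convergence and the iteration bound \eqref{intro-bound} do not.

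The results have some limits. For rank-deficient $M$, the model for \eqref{H0} requires a stratification, whose size we have not estimated, and nearest points on its strata. The explicit model is available for \eqref{H1} for every $M$, but we have transferred the error bound to \eqref{H1} only for injective $M$. The conditions of \cite{FDL} can hold without an error bound, so that result is not contained in ours. We have not tested the method numerically.

Two questions remain open: whether the factor $r+1$ in \eqref{intro-bound} can be reduced, and which nonconvex problems with nonisolated solutions admit a safeguard of polynomial cost.

\end{document}
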